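# A CRITERION FOR ROOT-n CONSISTENCY IN HELLINGER DISTANCE FOR DENSITY ESTIMATORS OF LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary density of an invertible linear process is known to be estimable at the parametric rate in weighted $L_1$-norms. We ask when this is possible in Hellinger distance. We assume that the coefficients decay geometrically and can be estimated at the parametric rate, that at least two lagged coefficients are nonzero, and that the innovation density has eight moments and finite weighted variation. A locally uniformly root-$n$ consistent estimator then exists if and only if a $\chi^2$-information between the innovations and one observation is finite. Bounded innovations are sufficient for this, and an exponential moment is necessary. For polynomial and exponential tails we find the local minimax rates. For exponential tails the squared distance has order $(\log n)/n$, $(\log\log n)/n$ or $1/n$, according as the largest absolute coefficient occurs once, twice or more often. One estimator attains all these rates.

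*AMS 2020 subject classification.* Primary: 62G07, 62G20, 62M10.

*Key words and Phrases.* Plug-in estimator, $\chi^2$-information, local minimax rate, finite variation, empirical characteristic function.

## 1. Introduction.

Densities of sums of independent random variables can often be estimated at the rate $n^{-1/2}$; see Frees (1994) and Giné and Mason (2007). For stationary densities of moving averages this was shown by Saavedra and Cao (1999) and Schick and Wefelmeyer (2004a). Invertible linear processes are treated by Schick and Wefelmeyer (2007) in the supremum norm, and by Schick and Wefelmeyer (2008) in polynomially weighted $L_1$-norms, with finite variation of the innovation density in place of smoothness. Truquet (2019) covers nonlinear autoregressive models, pointwise and on compact intervals.

These results measure absolute errors, at most with a fixed weight. The Hellinger distance, given by
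$$H^2(u,h)=\int(\sqrt u-\sqrt h)^2\,dx,$$
weights small errors by the reciprocal of the unknown density $h$. It determines how many independent observations are needed to tell the fitted density from the true one. The inequality $H^2(u,h)\le\|u-h\|_1$ turns a parametric rate in $L_1$ into the rate $n^{-1/4}$ only. We determine when the rate $n^{-1/2}$ is attainable.

We observe $X_1,\dots,X_n$ from the process
$$X_t=\sum_{s=0}^\infty\varphi_s\varepsilon_{t-s},\qquad \varphi_0=1,$$
whose innovations are independent copies of a random variable $\varepsilon$ with density $f$. Let $h$ be the density of $X_0$, and write $\langle x\rangle=1+|x|$. We use the following assumptions.

(C) *At least two of $\varphi_1,\varphi_2,\dots$ are nonzero.*

(I) *For some $0<\mu<1$, the function $\phi(z)=\sum\varphi_sz^s$ is analytic and has no zeros in a neighborhood of $\{|z|\le1/\mu\}$.*

Then $\varepsilon_t=X_t-\sum_{s\ge1}\varrho_sX_{t-s}$, and $|\varphi_s|+|\varrho_s|=O(\mu^s)$.

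(F) *The density $f$ belongs to the class $\mathcal F_M$ of densities with mean zero, $\int x^8f(x)\,dx\le M$ and $\int\langle x\rangle^2\,|df|(x)\le M$.*

Here $|df|$ is the variation measure of $f$. Thus $f$ may have jumps and zeros.

(R) *There are estimators $\hat\varphi_s$ and $\hat\varrho_s$, with $\hat\varphi_0=1$ and $\hat\varphi$ summable, such that for every $M$, uniformly over $\mathcal F_M$,*
$$\sup_{s\ge1}\mu^{-s}\big(|\hat\varphi_s-\varphi_s|+|\hat\varrho_s-\varrho_s|\big)=O_p(n^{-1/2}).$$

In an ARMA model, (R) follows by Cauchy's estimates from uniform $n^{1/2}$-consistency of the parameter estimator.

Let $p_n=\lceil\log^2n\rceil$, and let $\operatorname{av}$ denote the average over $j=p_n+1,\dots,n$. Define residuals and their empirical characteristic function by
$$\hat\varepsilon_j=X_j-\sum_{s=1}^{p_n}\hat\varrho_sX_{j-s},\qquad\hat\psi(t)=\operatorname{av}e^{it\hat\varepsilon_j}.$$
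Take a smooth even function $\kappa$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $b=n^{-1/3}$ set
$$\tilde h(x)=\frac1{2\pi}\int e^{-itx}\kappa(bt)\prod_{s=0}^\infty\hat\psi(\hat\varphi_st)\,dt .$$
Our estimator is the normalized positive part $\hat h=\tilde h_+/\int\tilde h_+$. Like the estimator of Schick and Wefelmeyer (2004a), it uses every factor of the convolution.

Let $g_s$ be the continuous density of $X_0-\varphi_s\varepsilon_{-s}$, and put
$$\xi_s(x,e)=g_s(x-\varphi_se)-h(x),\qquad\xi=\sum_{s=0}^\infty\xi_s .$$
Influence functions of this form appear in Schick and Wefelmeyer (2004b). With $0/0=0$, define
$$\mathcal I(f)=\int\frac{E[\xi^2(x,\varepsilon)]}{h(x)}\,dx,\qquad r_n(f)=\int E\Big[\frac{\xi^2(x,\varepsilon)}{nh(x)+|\xi(x,\varepsilon)|}\Big]dx .$$
Then $nr_n(f)$ increases to $\mathcal I(f)$. The number $\mathcal I_s=\int E[\xi_s^2(x,\varepsilon)]/h(x)\,dx$ is the $\chi^2$-information between $\varepsilon_{-s}$ and $X_0$, that is, the $\chi^2$-divergence of their joint law from the product of the marginals. We always have $\mathcal I^{1/2}\le\sum\mathcal I_s^{1/2}$. For a moving average of finite order, nonnegativity of the $g_s$ shows that $\mathcal I$ is finite exactly when all $\mathcal I_s$ are.

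**Theorem 1.** *Suppose (C), (I) and (R) hold. Then, uniformly over $f\in\mathcal F_M$,*
$$H^2(\hat h,h)=O_p\big(r_n(f)+n^{-1}\big).$$

A converse must exclude estimators tailored to a single $f$. Let $\mathcal W$ be the space of functions $w$ of bounded variation with $E[w(\varepsilon)]=E[\varepsilon w(\varepsilon)]=0$. Let $P_{n,w}$ and $h_{n,w}$ correspond to the innovation density $f_{n,w}=(1+n^{-1/2}w)f$. We call density estimators $T_n$ *locally uniformly root-$n$ consistent at $f$* if
$$\lim_{y\to\infty}\ \sup_{w\in\mathcal W}\ \limsup_{n\to\infty}P_{n,w}\big(nH^2(T_n,h_{n,w})>y\big)=0 .$$

**Theorem 2.** *Suppose (C), (I), (F) and (R) hold. If $\mathcal I(f)$ is finite, then $\hat h$ is locally uniformly root-$n$ consistent at $f$. If $\mathcal I(f)$ is infinite, no estimator has this property, even if the coefficients are known. For finiteness of $\mathcal I(f)$ it is sufficient that $\varepsilon$ is bounded, and necessary that $E[e^{\tau|\varepsilon|}]<\infty$ for some $\tau>0$.*

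For example, an AR(1) process with nonzero coefficient and centered lognormal innovations admits the parametric rate in every polynomially weighted $L_1$-norm, by Schick and Wefelmeyer (2008). It does not admit it locally uniformly in Hellinger distance.

For $f\in\mathcal F_M$ let $\mathcal U$ be the set of densities in $\mathcal F_{2M}$ that lie between $f/2$ and $2f$. We say that $\hat h$ *attains the local minimax rate* $\delta_n$ if $H^2(\hat h,h)=O_p(\delta_n)$ uniformly over $\mathcal U$ and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal U}P\big(H^2(T_n,h)\ge c\delta_n\big)>0. \tag{1.1}$$
The estimators $T_n$ may use the coefficients. We write $u\asymp v$ if $u/v$ is bounded and bounded away from zero. Let $\varphi_*=\max_{s\ge0}|\varphi_s|$, and let $m$ be the number of indices attaining this maximum.

**Theorem 3.** *Suppose (C), (I), (F) and (R) hold, and let $\lambda>0$. Then $\hat h$ attains the following local minimax rates.*

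(a) *If $f$ has bounded support, or $f(x)\asymp\exp(-\lambda|x|^\beta)$ with $\beta>1$, then $\delta_n=1/n$.*

(b) *If $f(x)\asymp e^{-\lambda|x|}$, then*
$$\delta_n=\begin{cases}(\log n)/n,&m=1,\\(\log\log n)/n,&m=2,\\1/n,&m\ge3.\end{cases}$$

(c) *If $f(x)\asymp\langle x\rangle^{-\nu-1}$ with $\nu>8$, then $\delta_n=n^{-\nu/(\nu+1)}$.*

Part (a) covers uniform and normal innovations, (b) Laplace and logistic ones, and (c) Student innovations with more than eight degrees of freedom. All cases of (b) occur: take $\phi(z)$ equal to $(1-z/2)^{-1}$, to $1+z+z^2/2$, and to $1+z+z^2+z^3/2$.

The closest result we know is due to Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020); see also Block, Jia, Polyanskiy and Rakhlin (2022). They convolve the empirical law of an independent sample with a known Gaussian density. They show that a $\chi^2$-information decides whether this particular estimator has parametric risk in $\chi^2$- and Kullback–Leibler divergence. Truncated quantities like $r_n$ are familiar from channel resolvability; see Hayashi (2006). In our problem all factors are unknown and may be discontinuous, the innovations are not observed, and the lower bounds apply to all estimators.

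The main step for the upper bounds is an expansion in $L_1$ with remainder $O_p(n^{-1})$. The remainder $o_p(n^{-1/2})$ of the earlier expansions would not suffice. Our assumptions on moments and coefficients are stronger than those of Schick and Wefelmeyer (2008). In particular, (C) excludes the MA(1) process, which we leave open. Three factors of finite variation are used both for the expansion and to obtain finite Fisher information.

The paper is organized as follows. Section 2 contains inequalities for the Hellinger distance, and Section 3 treats the function $\xi$. Sections 4 and 5 establish the expansion. Section 6 relates $r_n$ and $\mathcal I$ to the tails of $f$. Lower bounds are derived in Section 7, and the theorems are proved in Section 8.

## 2. The Hellinger distance.

From now on (C), (I) and (F) are in force. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections 2–5, these constants and all $O_p$-statements are uniform over $\mathcal F_M$.

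Fix three indices with nonzero coefficients, one of them $0$, and call them *marked*. Let $\mathcal A$ be the set of sequences $a$ with $a_0=1$ and $|a_s-\varphi_s|\le c_0\mu^s$. Here $c_0$ is so small that $|a_s|\ge|\varphi_s|/2$ for marked $s$. Under (R), $\hat\varphi\in\mathcal A$ with probability tending to one. Let $h_a$ be the density of $\sum a_s\varepsilon_{-s}$.

For $v\ge0$ put $\ell_v(u)=u^2/(v+|u|)$. Its square root is increasing and subadditive in $|u|$. We have
$$\tfrac12\min(|u|,u^2/v)\le\ell_v(u)\le\min(|u|,u^2/v),\qquad\ell_v(u_1+u_2)\le2\ell_v(u_1)+2\ell_v(u_2). \tag{2.1}$$
Set $\Phi(u)=\int\ell_{h(x)}(u(x))\,dx$. For $u\ge0$, the number $(\sqrt u+\sqrt h)^2$ lies between $(h+|u-h|)/2$ and $4(h+|u-h|)$. Also, normalizing $\tilde h_+$ at most doubles its Hellinger distance from $h$. Hence
$$H^2(\hat h,h)\le8\Phi(\tilde h-h),\qquad\Phi(h_a-h)\le4H^2(h_a,h). \tag{2.2}$$

We use a result of Bobkov, Chistyakov and Götze (2014). If $q$ is the convolution of three densities with total variations $v_1,v_2,v_3$, then
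$$\int (q')^2/q\,dx\le(v_1v_2+v_1v_3+v_2v_3)/2. \tag{2.3}$$

**Lemma 1.** *For $a\in\mathcal A$ we have $H(h_a,h)\le C\sum_s|a_s-\varphi_s|$.*

*Proof.* Since $\|h_a-h_{\tilde a}\|_1\le C\sum|a_s-\tilde a_s|$, we may change the coefficients one at a time. Let the $s$-th coefficient move from $\alpha_0$ to $\alpha_1$. Convolution does not increase $H$, so we may discard all terms except the $s$-th and the marked ones. Recall that a Lipschitz path of nonnegative functions $u_\alpha$ satisfies
$$H^2(u_{\alpha_0},u_{\alpha_1})\le\tfrac14(\alpha_1-\alpha_0)^2\sup_\alpha\int(\partial_\alpha u_\alpha)^2/u_\alpha\,dx. \tag{2.4}$$

If $s$ is not marked, apply (2.3) and (2.4) to shifts of the density of the sum of the marked terms. Joint convexity of $H^2$ gives the bound $C(\alpha_1-\alpha_0)^2E[\varepsilon^2]$.

If $s$ is marked, let $q$ be the density of the sum of the other two marked terms. For $A_k=[k,k+1)$, $k\in\mathbb Z$, put
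$$u_{k,\alpha}(x)=\int_{A_k}q(x-\alpha e)f(e)\,de,\qquad z_{k,\alpha}(x)=\int_{A_k}q(x-\alpha e)|e|f(e)\,de .$$
Then $|\partial_\alpha u_{k,\alpha}|=|z_{k,\alpha}'|$ and $z_{k,\alpha}\le\langle k\rangle u_{k,\alpha}$. The integral and the total variation of $|e|f(e)\mathbf 1_{A_k}(e)$ are at most $C\langle k\rangle v_k$, where $v_k=\int_{A_k}f+|df|([k,k+1])$. After normalizing this function, (2.3) gives
$$\int(\partial_\alpha u_{k,\alpha})^2/u_{k,\alpha}\,dx\le\langle k\rangle\int(z'_{k,\alpha})^2/z_{k,\alpha}\,dx\le C\langle k\rangle^2v_k .$$
These bounds are summable by (F). Now use (2.4) and $H^2(\sum u_k,\sum\tilde u_k)\le\sum H^2(u_k,\tilde u_k)$. □

## 3. The influence function.

Each $g_s$ has at least two marked factors. The $g_s$ are therefore uniformly bounded, uniformly Lipschitz, and of uniformly bounded variation. Since $h(x)=E[g_s(x-\varphi_s\varepsilon)]$, we obtain
$$\|\xi_s(\cdot,e)\|_1+\|\xi_s(\cdot,e)\|_\infty\le C\mu^s\langle e\rangle, \tag{3.1}$$
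$$\|\xi_s(\cdot,e)\|_1\le2,\qquad E|\xi_s(x,\varepsilon)|\le2h(x),\qquad E[\xi_s(x,\varepsilon)]=0. \tag{3.2}$$
In particular, the series defining $\xi$ converges. Put $\bar\xi(x)=\operatorname{av}\xi(x,\varepsilon_j)$.

**Lemma 2.** *For large $n$ we have $E[\Phi(\bar\xi)]\le Cr_n(f)$.*

*Proof.* Split $\xi$ according to whether $|\xi|\le nh$, and center both parts. Bound the first average in mean square and the second in mean. By (2.1),
$$E[\Phi(\bar\xi)]\le2\int\frac{E[\xi^2;|\xi|\le nh]}{(n-p_n)h}\,dx+4\int E[|\xi|;|\xi|>nh]\,dx\le Cr_n(f).\qquad\square$$

**Lemma 3.** *Let $w\in\mathcal W$. Then $f_{n,w}\in\mathcal F_{2M}$ for large $n$, and*
$$\big\|n^{1/2}(h_{n,w}-h)-E[\xi(\cdot,\varepsilon)w(\varepsilon)]\big\|_1\to0. \tag{3.3}$$
*Moreover, $\limsup nr_n(f_{n,w})\le C(1+\mathcal I(f))$, where $C$ does not depend on $w$.*

*Proof.* The first claim holds because $w$ has bounded variation and $\langle x\rangle^2f(x)$ is bounded.

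Write $S=p_n$, and let $h_n,g_{n,s},\xi^{(n)}$ correspond to $f_{n,w}$. Let $h^\circ,g_s^\circ$ be the densities obtained when $\varepsilon_0,\dots,\varepsilon_{-S}$ have density $f_{n,w}$ and the earlier innovations have density $f$. Finite variation of a marked factor gives
$$\|h_n-h^\circ\|_1+\|g_{n,s}-g_s^\circ\|_1\le C\mu^S .$$
The likelihood ratio of the changed innovations is
$$\prod_{s\le S}(1+n^{-1/2}w(\varepsilon_{-s}))=1+n^{-1/2}\sum_{s\le S}w(\varepsilon_{-s})+O(S^2/n).$$
This and (3.1) prove (3.3). It also shows that $|h^\circ-h|\le\eta_nh$ and $|g_s^\circ-g_s|\le\eta_ng_s$ with $\eta_n=O(Sn^{-1/2})$. Note that
$$\sum_{s\le S}\big(g_s(x-\varphi_se)+h(x)\big)=\sum_{s\le S}\xi_s(x,e)+2(S+1)h(x).$$
Thus, for large $n$,
$$|\xi^{(n)}|\le2|\xi|+h+\zeta_n,\qquad\|\zeta_n(\cdot,e)\|_1\le CS\mu^S\langle e\rangle .$$
By (2.1) and $f_{n,w}\le2f$, the set $\{h_n\ge h/2\}$ contributes at most $C(1+\mathcal I(f))/n+CS\mu^S$ to $r_n(f_{n,w})$. On its complement $h_n\le2|h_n-h^\circ|$. Using (3.2) for $s\le S$ and (3.1) for $s>S$, we see that the complement contributes at most $CS\mu^S=o(1/n)$. □

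## 4. Behavior of the residual-based characteristic function.

In this section and the next we assume (R). Write $[F]=|F|+|F'|$, so that $[FG]\le[F][G]$. The letter $Z$ denotes random variables of order $O_p(1)$ that do not depend on $t$.

Let $\psi$ be the characteristic function of $f$. Since $f$, $xf$ and $x^2f$ have bounded variation,
$$[\psi](t)+[\psi'](t)\le C/\langle t\rangle. \tag{4.1}$$
Write $\hat\psi-\psi=A+B$ with $A(t)=\operatorname{av}e^{it\varepsilon_j}-\psi(t)$.

**Lemma 4.** *Let $q\ge2$ and $q\alpha>1$. Let $F$ be a continuously differentiable process with $E|F(t)|^{2q-2}+E|F'(t)|^2\le C$ for all $t$. Then $E[\sup_t\langle t\rangle^{-\alpha}|F(t)|]$ is bounded by a constant depending only on $C$, $q$ and $\alpha$.*

*Proof.* On a unit interval, $\sup|F|^q\le\int(|F|^q+q|F|^{q-1}|F'|)\,dt$. The right side has bounded mean by the Cauchy–Schwarz inequality. Sum over the intervals $[k,k+1]$ with weights $\langle k\rangle^{-q\alpha}$. □

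**Lemma 5.** *For all $t$,*
$$[A](t)\le Zn^{-1/2}\langle t\rangle^{2/9},\qquad[A'](t)\le Zn^{-1/2}\langle t\rangle^{4/9}, \tag{4.2}$$
$$[B](t)\le Z\big(n^{-1}\langle t\rangle^{13/9}+n^{-3/2}\langle t\rangle^3\big). \tag{4.3}$$

*Proof.* Apply Lemma 4 with $q=5$ to $n^{1/2}A$ and $n^{1/2}A'$, and with $q=3$ to $n^{1/2}A''$. The moment conditions follow from Burkholder's inequality and $E[\varepsilon^8]\le M$. This proves (4.2).

Let $l\in\{0,1\}$, and let $U_j$ be $X_{j-s}$ or $X_{j-r}X_{j-s}$ with $r,s\ge1$. Then $U_j$ has bounded fourth moment and depends only on innovations before time $j$. The same argument with $q=3$ gives, uniformly in $r$ and $s$,
$$E\Big[\sup_t\langle t\rangle^{-4/9}\big|\operatorname{av}U_j\big(\varepsilon_j^le^{it\varepsilon_j}-E[\varepsilon^le^{it\varepsilon}]\big)\big|\Big]\le Cn^{-1/2}. \tag{4.4}$$
By (R) and the choice of $p_n$, we have $\hat\varepsilon_j-\varepsilon_j=\sum_{s\ge1}c_sX_{j-s}$, with random $c_s$ that do not depend on $j$ and satisfy $|c_s|\le Zn^{-1/2}\mu^{s/2}$.

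With $G(y)=y^le^{ity}$ we can write $B^{(l)}(t)=i^l\operatorname{av}(G(\hat\varepsilon_j)-G(\varepsilon_j))$. Expand $G$ to second order. The derivative $G^{(k)}(y)$ is a linear combination of $e^{ity}$ and $ye^{ity}$ with coefficients $O(\langle t\rangle^k)$. By (4.4) and $E|\operatorname{av}X_{j-s}|\le Cn^{-1/2}$, the linear term is at most $Zn^{-1}\langle t\rangle^{13/9}$. By (4.4) and (4.1), the quadratic term is at most
$$Zn^{-1}\langle t\rangle^2\big(n^{-1/2}\langle t\rangle^{4/9}+\langle t\rangle^{-1}\big).$$
With $W_j=\sum_{s\ge1}\mu^{s/2}|X_{j-s}|$, the remainder is at most $Zn^{-3/2}\langle t\rangle^3\operatorname{av}W_j^3(1+|\varepsilon_j|+W_j)$, and the last average has bounded mean. This proves (4.3). □

## 5. A stochastic expansion.

**Proposition 1.** *We have $\|\tilde h-h_{\hat\varphi}-\bar\xi\|_1=O_p(n^{-1})$.*

*Proof.* We may assume $\hat\varphi\in\mathcal A$. If $u$ has Fourier transform $F$, the Cauchy–Schwarz inequality and Plancherel's theorem give
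$$\|u\|_1^2\le C\int[F]^2\,dt. \tag{5.1}$$

Put $D=A+B$. For $|t|\le C/b$, Lemma 5 and (4.1) yield
$$[D](t)\le Zn^{-1/2}\langle t\rangle^{2/9},\qquad[\hat\psi](t)\le Z/\langle t\rangle .$$
We need two facts for $a\in\mathcal A$.

(i) Let $\Gamma(t)$ be a product of factors $\psi(a_jt)$ or $\hat\psi(a_jt)$ over a set containing $k$ marked indices. Then $[\Gamma](t)\le Z\langle t\rangle^{-k}$ for $|t|\le1/b$. Indeed, the unmarked factors form the characteristic function of a law with first absolute moment $O_p(1)$. If only $\psi$ occurs, the bound holds for all $t$, with $C$ in place of $Z$.

(ii) If $F(0)=0$ and $[F](t)\le\langle t\rangle^\alpha$ with $\alpha>0$, then $[F(a_s\cdot)](t)\le C|a_s|^{\min(\alpha,1)}\langle t\rangle^\alpha$. To see this, treat $|a_st|\le1$ and $|a_st|>1$ separately. Hence $\sum_s[F(a_s\cdot)](t)\le C\langle t\rangle^\alpha$. The same argument applies on an interval around zero, and to a bound that is a sum of two powers.

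Set
$$\gamma_{a,s}(t)=\prod_{j\ne s}\psi(a_jt),\qquad\Lambda_a(t)=\sum_sA(a_st)\gamma_{a,s}(t).$$
The Fourier transform of $\bar\xi$ is $\Lambda_\varphi$. Telescoping twice, we find
$$\prod_s\hat\psi(\hat\varphi_st)-\prod_s\psi(\hat\varphi_st)-\Lambda_\varphi(t)=R_1(t)+R_2(t)+R_3(t),$$
where
$$R_1(t)=\sum_{r<s}D(\hat\varphi_rt)D(\hat\varphi_st)\prod_{j<r}\hat\psi(\hat\varphi_jt)\prod_{j>r,\,j\ne s}\psi(\hat\varphi_jt),$$
$$R_2(t)=\sum_sB(\hat\varphi_st)\gamma_{\hat\varphi,s}(t),\qquad R_3=\Lambda_{\hat\varphi}-\Lambda_\varphi .$$
The products in $R_1$ contain at least one marked index, and those in $R_2$ at least two. For $|t|\le1/b$, facts (i) and (ii) give
$$[R_1]\le Zn^{-1}\langle t\rangle^{-5/9},\qquad[R_2]\le Z\big(n^{-1}\langle t\rangle^{-5/9}+n^{-3/2}\langle t\rangle\big).$$
Next,
$$\frac{\partial\Lambda_a(t)}{\partial a_r}=tA'(a_rt)\gamma_{a,r}(t)+t\sum_{s\ne r}A(a_st)\psi'(a_rt)\prod_{j\ne r,s}\psi(a_jt).$$
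Each term contains two factors $\psi$ or $\psi'$ with marked indices. By (4.1), (4.2) and (ii), $[\partial\Lambda_a/\partial a_r]\le Zn^{-1/2}\langle t\rangle^{-5/9}$, uniformly in $r$ and $a$. Integration along the segment from $\varphi$ to $\hat\varphi$ gives $[R_3]\le Zn^{-1}\langle t\rangle^{-5/9}$.

Let $K_b$ be the kernel with Fourier transform $\kappa(b\,\cdot)$. Since $\langle t\rangle^{-5/9}$ is square integrable, (5.1) shows that
$$\|\tilde h-K_b*(h_{\hat\varphi}+\bar\xi)\|_1\le Z(n^{-1}+n^{-3/2}b^{-3/2})=O_p(n^{-1}).$$

It remains to remove $K_b$. The third distributional derivative of $h_a$ is a measure of bounded total mass, and the first two moments of $K_b$ vanish. Hence $\|K_b*h_a-h_a\|_1\le Cb^3=C/n$ for $a\in\mathcal A$. Finally,
$$\|K_b*\bar\xi-\bar\xi\|_1^2\le C\int_{|t|\ge1/(2b)}[\Lambda_\varphi]^2\,dt .$$
Since $E([A]^2(t))\le C/n$, the three marked summands of $\Lambda_\varphi$ contribute at most $Cb^3/n=Cn^{-2}$ in mean. For the sum $F$ of the other summands, (i) and (ii) give $[F]\le Zn^{-1/2}\langle t\rangle^{2/9-3}$. It therefore contributes $O_p(n^{-2})$ as well. □

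## 6. The role of the tails.

**Lemma 6.** *For $R\ge1$, uniformly over $\mathcal F_M$,*
$$r_n(f)\le C\Big(R/n+\sum_{k\ge1}P(|\varepsilon|>kR)\Big).$$

*Proof.* Split $\xi_s(x,e)$ at $|e|=(s+1)R$. By (2.1) and (3.2), the outer parts contribute at most $C\sum_kP(|\varepsilon|>kR)$. Finite variation gives
$$\int\sup_{|u|\le v}|g_s(x-u)-g_s(x)|\,dx\le Cv .$$
Hence, by (3.1) and (3.2),
$$\int\frac{E[\xi_s^2;|\varepsilon|\le(s+1)R]}{h}\,dx\le2\int\sup_{|e|\le(s+1)R}|\xi_s(x,e)|\,dx\le C(s+1)\mu^sR .$$
By Minkowski's inequality, the inner parts contribute at most $CR/n$. □

**Lemma 7.** *In each case of Theorem 3, $r_n\le C\delta_n$ uniformly over $\mathcal U$. Also uniformly over $\mathcal U$, we have $h(x)\le C\langle x\rangle^{m-1}e^{-\lambda|x|/\varphi_*}$ in case (b), and $h(x)\le C\langle x\rangle^{-\nu-1}$ in case (c).*

*Proof.* The arguments use only (F) and the constants in the tail assumptions, so they apply uniformly over $\mathcal U$. Bounded support is covered by Lemma 6.

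*Polynomial tails.* Take $R=n^{1/(\nu+1)}$ in Lemma 6. If $|X_0|\ge y$, then $|\varphi_s\varepsilon_{-s}|\ge c\mu^{s/2}y$ for some $s$. For $\varphi_s\ne0$, the density of $\varphi_s\varepsilon$ is at most $C|\varphi_s|^\nu|z|^{-\nu-1}$ at $z$. Conditioning on the other terms gives
$$h(x)\le C\sum_s\mu^{s\nu}(\mu^{s/2}|x|)^{-\nu-1}\le C|x|^{-\nu-1}.$$

*Exponential tails.* Put $\lambda_0=\lambda/\varphi_*$, and call $s$ maximal if $|\varphi_s|=\varphi_*$. The sum of $|\varphi_s\varepsilon_{-s}|$ over the nonmaximal indices has a bounded exponential moment of some order $\lambda_1\in(\lambda_0,2\lambda_0)$. The $m$-fold convolution of $e^{-\lambda_0|x|}$ has the order $\langle x\rangle^{m-1}e^{-\lambda_0|x|}$. It follows that
$$h(x)\asymp\langle x\rangle^{m-1}e^{-\lambda_0|x|},\qquad g_s\le Ch\quad\text{for all }s.$$

For nonmaximal $s$ we obtain $E[\xi_s^2]\le E[g_s^2(x-\varphi_s\varepsilon)]\le Ce^{-\lambda_1|x|}$. Also $E[\xi_s^2]\le C\mu^{2s}$ by (3.1). A geometric mean of these bounds, with small weight on the second, gives $\mathcal I_s\le C\mu^{cs}$. So the nonmaximal terms together contribute $O(1/n)$ to $r_n$.

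For maximal $s$,
$$E[\xi_s^2(x,\varepsilon)]\le C\int e^{-\lambda_0|x-y|}g_s^2(y)\,dy\le Ce^{-\lambda_0|x|}.$$
Use this for $|x|\le T$ and (3.2) for $|x|>T$. Then
$$r_n\le\frac Cn\Big(1+\int_0^T\langle x\rangle^{1-m}\,dx\Big)+CP(|X_0|>T).$$
Now take $T=2\lambda_0^{-1}\log n$.

*Lighter tails.* Put $\lambda_0=\lambda/\varphi_*^\beta$. Assign $(1-\theta)x$ to a maximal term, assign $\theta x$ to another nonzero term, and keep the sum of the remaining terms bounded. Since $\lambda_0(1-\theta)^\beta+C\theta^\beta<\lambda_0$ for small $\theta>0$, we get $h(x)\ge c\exp(-\lambda_1|x|^\beta)$ for some $\lambda_1<\lambda_0$.

Further, $g_s(y)\le C\exp(-c|y|^\beta)$ uniformly in $s$. Indeed, such a bound holds for the density of a marked term and for the tail of $\sum|\varphi_j\varepsilon_{-j}|$. Choose $\eta>0$ with $\lambda_0(1-\eta)^\beta>\lambda_1$. Then
$$E[g_s^2(x-\varphi_s\varepsilon)]\le h(x)\sup_{|y|\ge\eta|x|}g_s(y)+CP\big(|\varphi_s\varepsilon|>(1-\eta)|x|\big)\le Ch(x)e^{-c|x|^\beta}.$$
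We also have $E[\xi_s^2]/h\le C\mu^{2s}\exp(\lambda_1|x|^\beta)$. A geometric mean again gives $\mathcal I_s\le C\mu^{cs}$. Thus $nr_n\le\mathcal I\le C$. □

For the rest of the paper fix $s_*$ with $|\varphi_{s_*}|=\varphi_*$. By Chebyshev's inequality there is $L>\varphi_*$ such that
$$P\big(|X_0-\varphi_{s_*}\varepsilon_{-s_*}|\le L-\varphi_*\big)\ge1/2 \tag{6.1}$$
whenever the innovations are independent with possibly different densities in $\mathcal F_{2M}$. For $k\in\mathbb Z$ put
$$A_k=[k,k+1),\qquad\pi_k=P(\varepsilon\in A_k),\qquad B_k=\{x:|x-\varphi_{s_*}k|\le L\}.$$
Since $\varphi_*\ge1$, each point lies in at most $2L+1$ of the sets $B_k$.

The next proof adapts a truncation argument used for convolution tails by Rudin (1973) and Foss and Korshunov (2007).

**Proposition 2.** *If $\mathcal I(f)$ is finite, then $E[e^{\tau|\varepsilon|}]$ is finite for some $\tau>0$.*

*Proof.* Let $\theta_k=P(X_0\in B_k)$, so that $\theta_k\le C\langle k\rangle^{-8}$. For $e\in A_k$ and large $|k|$, split the series for $\xi$ at $s=|k|$. By (6.1) and (3.1),
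$$\int_{B_k}\xi(x,e)\,dx\ge\tfrac12-\langle k\rangle\theta_k-C\langle k\rangle\mu^{|k|}\ge\tfrac14 .$$
The Cauchy–Schwarz inequality gives $\sum\pi_k/\theta_k\le16\,\mathcal I(f)$, the sum extending over large $|k|$. So for each $\eta>0$ there is $k_0$ with $\pi_k\le\eta\theta_k$ for $|k|\ge k_0$.

Suppose no exponential moment is finite. For $\tau>0$ and $T\ge1$ let
$$V(x)=\min\big(e^{\tau|x|},\,1+T\tau|x|\big).$$
For small $\tau$, continuity in $T$ allows us to choose $T$ with $E[V(\varphi_*\varepsilon)]=2$. As a function of $|x|$, $\log V$ is increasing and concave and vanishes at zero. Thus $V(x+y)\le V(x)V(y)$. Moreover, $(V(x)-1)/|x|$ is nondecreasing in $|x|$. Therefore
$$E[V(X_0)]\le\prod_s(1+|\varphi_s|/\varphi_*)=:C_0 .$$
For $e\in A_k$ and $x\in B_k$ we have $V(\varphi_*e)\le e^{2L\tau}V(x)$. Summing over $k$, we obtain
$$2=E[V(\varphi_*\varepsilon)]\le e^{\tau\varphi_*k_0}+\eta e^{2L\tau}(2L+1)C_0 .$$
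Letting $\tau\to0$ and then $\eta\to0$ gives a contradiction. □

## 7. Lower bounds.

In this section the coefficients are known.

**Lemma 8.** *Uniformly over $\mathcal F_{2M}$, the law of $(X_1,\dots,X_n)$ is within $o(1)$ in total variation of the law of a known function of $n+p_n$ independent innovations.*

*Proof.* Write $X_t=X_t^\circ+z_t$ with $X_t^\circ=\sum_{j=1-p_n}^t\varphi_{t-j}\varepsilon_j$. Adding $(z_t)$ to $(X_t^\circ)$ has the same effect as adding $d_j=z_j-\sum_{s=1}^{j-1}\varrho_sz_{j-s}$ to $\varepsilon_j$ for $j=1,\dots,n$. These shifts are independent of $\varepsilon_{1-p_n},\dots,\varepsilon_n$. By finite variation of the innovation density, the distance is at most $C\sum E|d_j|\le C\mu^{p_n}$. □

We recall the local asymptotic minimax theorem; see van der Vaart (1998, Theorem 25.21). Consider independent observations and a vector functional that is differentiable along a linear space of scores. Let $\Sigma$ be the covariance matrix of its canonical gradient, and let the loss be subconvex. For any estimator, the supremum over finite sets of scores of the lower limit of the maximal local risk is at least the expected loss under $N(0,\Sigma)$.

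**Proposition 3.** *If $\mathcal I(f)=\infty$, then for all estimators $T_n$ and all $y>0$,*
$$\sup_{w\in\mathcal W}\limsup_{n\to\infty}P_{n,w}\big(nH^2(T_n,h_{n,w})>y\big)=1 .$$

*Proof.* By Lemma 8 we may suppose that $n+p_n\sim n$ innovations are observed. Take a finite partition of $\mathbb R$. For its cells $B$ with $h(B)=\int_Bh>0$, consider the functionals $2h(B)^{1/2}$. The sum of their squared errors under $T_n$ is at most four times the squared Hellinger error. By (3.3), their gradients are $h(B)^{-1/2}\int_B\xi(x,\cdot)\,dx$.

The space $\mathcal W$ is dense in the orthogonal complement of $1$ and $\varepsilon$ in $L_2(f)$. Hence
$$\operatorname{tr}\Sigma=\sum_B\frac{E[(\int_B\xi(x,\varepsilon)\,dx)^2]}{h(B)}-\frac1{E[\varepsilon^2]}\sum_B\frac{(\int_BE[\varepsilon\xi(x,\varepsilon)]\,dx)^2}{h(B)} .$$
Along refining partitions that generate the Borel sets, the first sum increases to $\mathcal I(f)=\infty$ by martingale convergence.

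To bound the second sum, put $Y_s=E(\varepsilon_{-s}\mid X_0)$. We have $E[\varepsilon\xi_s(x,\varepsilon)]=h(x)E(\varepsilon_{-s}\mid X_0=x)$, so the sum is at most $E[(\sum Y_s)^2]$. By (3.1), $E|Y_s|\le C\mu^s$, while $E[Y_s^4]\le E[\varepsilon^4]$. Hölder's inequality gives $E[Y_s^2]\le C\mu^{2s/3}$. Thus the second sum is bounded, and $\operatorname{tr}\Sigma\to\infty$.

If $G$ has law $N(0,\Sigma)$, then
$$P(|G|^2\le4y)\le e^{2y}E[e^{-|G|^2/2}]\le e^{2y}(1+\operatorname{tr}\Sigma)^{-1/2}\to0 .$$
Now apply the local asymptotic minimax theorem with the loss $\mathbf 1[|z|^2>4y]$. □

For the slower rates we use the method of Assouad (1983). Let $\bar\theta_k=\sup_{\mathcal U}P(X_0\in B_k)$.

**Proposition 4.** *Let $f$ be positive on $[-1,1]$. Let $\mathcal K_n$ be nonempty sets of positive integers with $\min\mathcal K_n\to\infty$ and $n\pi_k\ge1$ for $k\in\mathcal K_n$. Then (1.1) holds with*
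$$\delta_n=\frac1n\sum_{k\in\mathcal K_n}\frac{\pi_k}{\bar\theta_k}.$$

*Proof.* Choose a linear combination $w_k$ of the indicators of $[-1,0)$ and $[0,1]$ such that $v_k=(\mathbf 1_{A_k}-w_k)f$ satisfies $\int v_k=\int xv_k=0$. Then $|w_k|\le Ck\pi_k$. With a small constant $c_1\le1$, put $\alpha_k=c_1(n\pi_k)^{-1/2}$ and
$$f_\omega=f+\sum_{k\in\mathcal K_n}\omega_k\alpha_kv_k,\qquad\omega\in\{0,1\}^{\mathcal K_n}.$$
Since $\pi_k\le Mk^{-8}$, we have $\sum\alpha_kk\pi_k\to0$. The perturbations on the sets $A_k$ change the two integrals in (F) by at most
$$C\int_{x\ge\min\mathcal K_n}\big(x^8f\,dx+\langle x\rangle^2|df|\big)\to0 .$$
So all $f_\omega$ lie in $\mathcal U$ for large $n$.

Let $\omega'$ arise from $\omega$ by changing $\omega_k$ from $0$ to $1$. The $\chi^2$-divergence between the two innovation densities is at most $C\alpha_k^2(\pi_k+k^2\pi_k^2)\le Cc_1^2/n$. By Lemma 8, the laws of the observations have total variation distance at most $1/2$ if $c_1$ is small and $n$ is large.

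Let $\theta_k(\omega)=P_\omega(X_0\in B_k)$. Replacing the innovation laws one at a time gives
$$\theta_k(\omega')-\theta_k(\omega)=\alpha_k\sum_s\int v_k(e)G_s(e)\,de .$$
Here $G_s(e)=P(\varphi_se+\sum_{j\ne s}\varphi_j\varepsilon_{-j}\in B_k)$, where $\varepsilon_{-j}$ has density $f_{\omega'}$ for $j<s$ and $f_\omega$ for $j>s$.

By (6.1), $G_{s_*}\ge1/2$ on $A_k$. By Markov's inequality, $G_s\le Ck^{-8}$ on $[-1,1]$. So the terms with $s\le k$ sum to at least $\pi_k(1/2-Ck^{-6})$. For $s>k$, use that $\int v_k=0$ and that $G_s$ is Lipschitz with constant $C\mu^s$. These terms sum to $O(k\mu^k\pi_k)$. For large $n$ we conclude that
$$\theta_k(\omega')^{1/2}-\theta_k(\omega)^{1/2}\ge d_k:=\frac{\alpha_k\pi_k}{8\bar\theta_k^{1/2}} .$$

Given an estimator $T_n$, set
$$W_\omega=\sum_{k\in\mathcal K_n}d_k^2\,\mathbf 1\Big[\Big|\Big(\int_{B_k}T_n\Big)^{1/2}-\theta_k(\omega)^{1/2}\Big|\ge d_k/2\Big].$$
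For each pair $\omega,\omega'$ as above, the two probabilities of the $k$-th event sum to at least $1/2$. Averaging over $\omega$, we find an $\omega$ with $E_\omega[W_\omega]\ge\sum d_k^2/4$. Since $W_\omega\le\sum d_k^2$, it follows that $P_\omega(W_\omega\ge\sum d_k^2/8)\ge1/8$. Finally, $W_\omega\le4(2L+1)H^2(T_n,h_\omega)$, where $h_\omega$ is the stationary density under $f_\omega$, and $\sum d_k^2=c_1^2\delta_n/64$. □

## 8. Proofs of the theorems.

*Proof of Theorem 1.* By (2.1) and (2.2),
$$H^2(\hat h,h)\le C\big(\|\tilde h-h_{\hat\varphi}-\bar\xi\|_1+H^2(h_{\hat\varphi},h)+\Phi(\bar\xi)\big).$$
The first term is $O_p(1/n)$ by Proposition 1. So is the second, by Lemma 1 and (R). The third is $O_p(r_n(f))$ by Lemma 2. □

*Proof of Theorem 2.* For finite $\mathcal I(f)$, combine Theorem 1 for $\mathcal F_{2M}$ with Lemma 3. For infinite $\mathcal I(f)$, use Proposition 3. If $\varepsilon$ is bounded, Lemma 6 shows that $nr_n(f)$ is bounded, so $\mathcal I(f)$ is finite. Necessity of an exponential moment is Proposition 2. □

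*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and Lemma 7.

The lower bound $1/n$ holds for every $f$ in $\mathcal F_M$. Choose $w\in\mathcal W$ with $E[\varepsilon^2w(\varepsilon)]\ne0$. By Lemma 8 we can scale $w$ so that the laws of the observations under $f$ and $f_{n,w}$ eventually have total variation distance at most $1/2$. The two variances of $X_0$ differ by $cn^{-1/2}$, and the fourth moments are bounded. The Cauchy–Schwarz inequality gives $H(h_{n,w},h)\ge cn^{-1/2}$, and (1.1) follows by testing between the two densities. This settles (a), and (b) for $m\ge3$.

In case (b) with $m\le2$, Lemma 7 gives $\bar\theta_k\le Ck^{m-1}\pi_k$. Apply Proposition 4 to the integers between $(\log n)^{1/2}$ and $(2\lambda)^{-1}\log n$. The sum of $k^{1-m}$ over these integers has order $\log n$ for $m=1$ and $\log\log n$ for $m=2$.

In case (c), Lemma 7 gives $\bar\theta_k\le C\pi_k$. Apply Proposition 4 to the integers between $R$ and $2R$, where $R=cn^{1/(\nu+1)}$ with $c$ small. The resulting bound has order $R/n\asymp n^{-\nu/(\nu+1)}$. □
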